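# No Efficient Concave Relaxation for Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether online maximization of monotone submodular functions can be treated as online convex optimization (OCO). In this approach each reward $f_t$ is replaced by a concave surrogate, an OCO algorithm is run on the surrogates, and its iterates are rounded to sets. The approach succeeds for coverage functions, and its analogue succeeds for all of submodular minimization.

We prove that it fails for general monotone submodular functions on $n$ elements, already under a cardinality constraint. The proof allows *any* convex domain of dimension at most $\exp(n^{1/50})$, *any* rounding, and *any* surrogates that can be evaluated with $\exp(n^{1/50})$ value queries.

- Every such reduction has approximation ratio $n^{-\Omega(1)}$. For functions of curvature $c$, the optimal ratio is $1-c+o(1)$. A linear surrogate already attains $1-c$, whereas efficient online algorithms attain $1-c/e-\varepsilon$.
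- We construct a reduction with ratio $\Omega(n^{-1/4})$, improving on the elementary ratio $n^{-1/2}$. The worst-case cost of concavity is therefore $n^{\Theta(1)}$.

## 1 Introduction

*Submodular functions* are often described as discrete analogues of both convex and concave functions. The convex analogy is exact. The Lovász extension is convex and easy to evaluate [16], and it turns online submodular minimization into OCO [13]. The concave analogy is less clear. The concave closure of a monotone submodular function can be rounded at a loss of $1-1/e$, but it is hard to evaluate. The multilinear extension is easy to estimate and is within a factor $1-1/e$ of the closure, but it is not concave [2, 6]. Is there a function with both advantages?

We ask this question for *online submodular maximization*. In round $t$, a player chooses a set $S_t$ from $\mathcal C=\{S\subseteq V:|S|\le k\}$, where $|V|=n$. The player then receives a value oracle for a monotone submodular function $f_t:2^V\to[0,1]$ and earns $f_t(S_t)$. The player seeks a small $\alpha$-regret,

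$$\operatorname{Reg}_\alpha(T):=\alpha\max_{S\in\mathcal C}\sum_{t=1}^T f_t(S)-\sum_{t=1}^T f_t(S_t).$$

Harvey, Liaw and Soma [12] obtain expected regret $O(\sqrt{kT\ln(n/k)})$ at $\alpha=1-c/e-\varepsilon$, where $c$ is the curvature. Their algorithm runs many linear learners, and the reward vector given to each depends on what the others have played.

A *convex reduction* instead assigns to each $f$ one concave function $U_f$, independent of the play, so that regret on the surrogates bounds $\alpha$-regret (Definition 2.1). Such a reduction makes the whole OCO toolbox available. Si Salem et al. [18] give one for weighted threshold potential functions.

Table 1: Approximation ratios under a cardinality constraint. The last two columns concern convex reductions of polynomial dimension and query complexity, for the worst $k$.

| setting | online algorithms | elementary reductions | **optimal reduction (our results)** |
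|---|---|---|---|
| curvature $c$ | $1-c/e-\varepsilon$ [12] | $1-c$ | $1-c+o(1)$, Theorem 3.1 |
| all monotone functions | $1-1/e$ [19] | $n^{-1/2}$ | at most $n^{-\Omega(1)}$, Theorem 3.1; at least $\Omega(n^{-1/4})$, Theorem 4.1 |

### 1.1 Our contribution

Table 1 lists our bounds.

- We show that a convex reduction with dimension and query complexity at most $\exp(n^{1/50})$ has ratio at most $n^{-\gamma}$, for an absolute constant $\gamma>0$. This covers semidefinite lifts, nonlinear changes of variables, and surrogates that depend nonlinearly on $f$. For curvature $c$ we prove the tight bound $1-c+o(1)$. Thus the dependence of the feedback on the play in [12] is necessary for any constant improvement over $1-c$.
- We deduce that no concave function within a factor $n^{o(1)}$ of the concave closure can be evaluated with polynomially many queries (Corollary 3.2). This holds even though the closure can be approximated to a constant factor at each point.
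- We give an explicit surrogate in dimension $n$ with ratio $\Omega(n^{-1/4})$.

Both restrictions in the lower bound are needed. With unlimited queries, the concave closure gives ratio $1-1/e$. With unlimited dimension, the simplex of distributions over $\mathcal C$ gives ratio $1$.

Our $\gamma$ is very small, and we do not determine the optimal exponent. The lower bound concerns value oracles, so it does not apply to explicitly represented functions.

### 1.2 Technical overview

Concavity forces a surrogate to be large at the average of points where it is large. For a single function $f$, this can push $U_f$ above the rounded value only by the correlation gap $e/(e-1)$. We apply concavity $\Theta(\log n)$ times and *change the function between applications*. Each change is invisible from the point at which the surrogate is being evaluated.

**Gaining a constant factor.** At each level we have a point $x$ representing a distribution on subsets of a set $A$. It is an average of points $x_j$ representing smaller sets $B_j\subseteq A$. We raise the function by a factor $1+\epsilon$ on the sets $B_j$, in a way that cannot be detected from $x$.

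**Forgetting the previous level.** The step cannot be repeated as long as an evaluator at $x_j$ can find $A$, since random subsets of $A$ would certify that $B_j$ has low value. We therefore hide $A\setminus B_j$ among many elements of marginal value one. We arrange that the first few elements taken from $A\setminus B_j$ also have marginal value one. Seen from $x_j$, the function then looks like a fresh instance of the preceding level.

**Arbitrary domains.** In a lifted domain, the average of two points may reveal both of them. We define $x$ as an average over exponentially many choices, and raise the function on a secret sample of them. A VC bound shows that Jensen's inequality nearly holds for this sample. The sample forms a code, so only a constant number of the perturbations interact.

### 1.3 Related work

Streeter and Golovin [19] introduced the online problem, and matroid constraints are treated in [11, 12]. Non-oblivious potentials [9, 23] and upper linearizations [17] reduce it to a single linear learner. Their linear functions depend on the current iterate, so our lower bound does not apply to them.

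Concave extensions are surveyed in [6, 15], and Du [5] studies concave majorants of DR-submodular polynomials. Inequality (2.2) below is the sandwich property of Si Salem et al. [18], extended to arbitrary domains.

The closest lower bound is due to Dughmi and Vondrák [8]. They prove a polynomial inapproximability bound for truthful-in-expectation mechanisms. This excludes efficient *convex rounding* [7], the special case in which $U_f(x)$ equals the expected value of the rounded set. A general surrogate need not be linear in $f$ and does not yield a truthful mechanism. We take from [8] the idea of amplifying a symmetry gap [22] over logarithmically many levels.

Hiding a set of low value beneath a truncation comes from [10, 20]. Exponentially many planted sets appear in [1], and codes are combined with symmetry gaps in [4].

### 1.4 Organization

Section 2 defines convex reductions. Section 3 proves the lower bounds, and Section 4 constructs the new surrogate. The appendices contain standard facts and two verifications of submodularity.

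## 2 Preliminaries

Write $f(i\mid S)=f(S\cup i)-f(S)$ and $r_+=\max\{r,0\}$. For $c\in[0,1]$, let $\mathcal F_c$ consist of the monotone submodular functions $f:2^V\to[0,1]$ with $f(\emptyset)=0$ and curvature at most $c$. The last condition means that $f(i\mid V\setminus i)\ge(1-c)f(i)$ for all $i$, and it is vacuous for $c=1$. For a distribution $\mu$ on sets, let $f(\mu)=\mathbf E_{S\sim\mu}[f(S)]$.

The multilinear extension $F(x)$ is $f(\mu)$ for the product distribution with marginals $x$. The concave closure $f^+(x)$ is the maximum of $f(\mu)$ over all $\mu$ with those marginals. For $f\in\mathcal F_1$ we have $F\ge(1-1/e)f^+$ [2]. If $x\in[0,1]^V$ and $\sum_i x_i\le k$, then swap rounding gives a distribution $\mu$ on $\mathcal C$, independent of $f$, with $f(\mu)\ge F(x)$ [3].

**Definition 2.1** (Convex reduction). *A convex reduction for $\mathcal F_c$ with ratio $\alpha\le1$ and dimension $D$ consists of*

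- *a compact convex set $\mathcal X\subseteq\mathbb R^D$;*
- *a rounding map $\rho$ from $\mathcal X$ to distributions on $\mathcal C$; and*
- *a continuous concave function $U_f:\mathcal X\to\mathbb R$ for each $f\in\mathcal F_c$.*

*We require that, for some $r(T)=o(T)$ and all sequences $f_t\in\mathcal F_c$ and $x_t\in\mathcal X$,*

$$\alpha\max_{S\in\mathcal C}\sum_{t=1}^T f_t(S)-\sum_{t=1}^T f_t(\rho(x_t))\le\max_{x\in\mathcal X}\sum_{t=1}^T U_{f_t}(x)-\sum_{t=1}^T U_{f_t}(x_t)+r(T).\tag{2.1}$$

*The reduction has query complexity $Q$ if a randomized evaluator, given $x,x'\in\mathcal X$, makes at most $Q$ queries to $f$ and returns $U_f(x)-U_f(x')$ to within $1/n$ with probability at least $2/3$.*

The evaluator has unlimited computing time. We ask only for differences so that the definition includes surrogates accessed through supergradients: when the directional derivatives are polynomially bounded, a difference can be estimated by sampling them along a segment.

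**Lemma 2.2.** *Condition (2.1) holds if and only if, after a constant is added to each $U_f$, there are points $x_S\in\mathcal X$ such that*

$$\alpha f(S)\le U_f(x_S)\quad\text{and}\quad U_f(x)\le f(\rho(x))\qquad\text{for all }f\in\mathcal F_c,\ S\in\mathcal C,\ x\in\mathcal X.\tag{2.2}$$

*Proof.* Summing (2.2) over $t$ gives (2.1). Conversely, shift each $U_f$ so that $\sup_x\,(U_f(x)-f(\rho(x)))=0$. This gives the second inequality. Fix $S$ and take the supremum over $x_1,\dots,x_T$ in (2.1) to obtain

$$\max_x\sum_t\big(U_{f_t}(x)-\alpha f_t(S)\big)\ge-r(T).$$

Repeating the sequence removes $r(T)$. Hence every finite convex combination of the concave functions $U_f-\alpha f(S)$ has a nonnegative maximum. By the minimax theorem, the closed sets $\{x:U_f(x)\ge\alpha f(S)\}$ have the finite intersection property. By compactness they have a common point $x_S$. $\square$

**Elementary reductions.** Let $\mathcal X=\{x\in[0,1]^V:\sum_i x_i\le k\}$, and let $\rho$ preserve marginals. The linear surrogate $U_f(x)=\alpha\sum_i f(i)x_i$ satisfies (2.2) with $\alpha=\max\{1-c,1/k\}$. Always playing a uniformly random $k$-set gives $\alpha=k/n$, with the constant surrogate $(k/n)f(V)$. The better of the two has ratio at least $n^{-1/2}$.

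## 3 Lower bound for convex reductions

This section proves our main theorem.

**Theorem 3.1.** *There is a constant $\gamma>0$ such that the following holds for all large $n$, with $k=\lfloor n^{1/20}\rfloor^5$. Suppose that a convex reduction for $\mathcal F_c$ has ratio $\alpha$, and that its dimension and query complexity are at most $\exp(n^{1/50})$. Then*

$$\alpha\le1-c+O\left(\frac{(\ln\ln n)^2}{\ln n}\right).$$

*If $c=1$, then $\alpha\le n^{-\gamma}$.*

**Corollary 3.2.** *Let $n$ be large. Suppose that every $f\in\mathcal F_1$ is assigned a continuous concave function $\tilde f$ on $[0,1]^V$ with $f^+\le\tilde f\le\Gamma f^+$. Suppose also that differences of $\tilde f$ can be evaluated as in Definition 2.1 with $\exp(n^{1/50})$ queries. Then $\Gamma\ge(1-1/e)n^\gamma$.*

*Proof.* With swap rounding, the surrogates $(1-1/e)\tilde f/\Gamma$ satisfy (2.2) for $\alpha=(1-1/e)/\Gamma$. $\square$

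Subsection 3.1 defines the hard functions. Subsection 3.2 shows that one perturbed function resembles instances of two consecutive levels. Subsection 3.3 chains the levels together.

### 3.1 The hard functions

Throughout, $n$ is sufficiently large. Set

$$b=\lfloor n^{1/20}\rfloor,\quad k=b^5,\quad q=1000,\quad m=qb,\quad L=\lfloor\log_q(k/12)\rfloor,\quad M=\lceil e^{2\sqrt b}\rceil.$$

Then $L=\Theta(\ln n)$ and $D,Q\le e^{\sqrt b}$. Two parameters $\delta\in[1/b,1/2]$ and $\tau\in[1/b,1]$ will be chosen at the end. Let $R=\tau k\ge b^4$ and $\epsilon=\epsilon_0\delta$, where $\epsilon_0>0$ is the absolute constant from Lemma 3.4.

**Configurations.** Fix $k^4\le n$ elements of $V$. For $0\le\ell\le L$, a random *level-$\ell$ configuration* $\omega=(W,A,\lambda)$ consists of sets $A\subseteq W$ and labels on $A$, drawn as follows.

- Independently, each of the $k^4$ elements lies in $A$ with probability $p_\ell=2q^\ell/k^3$, and in $W\setminus A$ with probability $1/k-p_\ell$. All other elements lie outside $W$.
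- Each $v\in A$ receives independent uniform labels $\lambda_1(v),\dots,\lambda_\ell(v)\in[m]$.

For $\ell\ge1$ and a $b$-set $J\subseteq[m]$, the *child* $\omega_J$ keeps $W$, replaces $A$ by $\{v\in A:\lambda_\ell(v)\in J\}$, and retains only the first $\ell-1$ labels of these elements. For every fixed $J$, the child is distributed as a level-$(\ell-1)$ configuration.

**Functions.** For a tuple $I=(I_1,\dots,I_\ell)$ of subsets of $[m]$, let $|I|=\sum_i|I_i|$ and

$$A_I=\{v\in A:\lambda_i(v)\in I_i\text{ for all }i\}.$$

At level $0$ there is only the empty tuple, and $A_I=A$. Call $h:2^A\to\mathbb R_{\ge0}$ *admissible* if it is submodular and all its marginal gains lie in $[0,1-\delta/2]$. For such $h$, define

$$d(S)=\min_I\Big\{R+(L-\ell)b^2+b|I|+h(S\cap A_I)-|S\cap A_I|\Big\},\tag{3.1}$$

$$f_{\omega,h}(S)=(1-c)|S\cap W|+c\cdot\min\Big\{k,\ |S\cap W|+\min\{0,d(S)\}\Big\}.\tag{3.2}$$

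Informally, each element of $W$ is worth one, but elements of $A$ may be valued by the smaller function $h$ at a charge of $b$ per label.

**Lemma 3.3.** *If $h$ is admissible, then $f_{\omega,h}/n\in\mathcal F_c$ and $f_{\omega,h}(S)\le|S\cap W|$ for all $S$.*

The proof is in Appendix B.1. The *plain function* of a level-$\ell$ configuration is $g_\omega=f_{\omega,h_\ell}$, where $h_\ell$ is the admissible function

$$h_\ell(Y)=(1+\epsilon)^{-\ell}R^\delta(R+|Y|)^{1-\delta}.$$

**The perturbation.** Let $\ell\ge1$. Draw uniform $b$-sets $J_1,\dots,J_M\subseteq[m]$, independently of each other and of $\omega$. Call this *code* good if $|J_i\cap J_j|\le2b/q$ whenever $i\ne j$. By Fact A.1, it is bad with probability at most $M^2e^{-2b/q^2}=e^{-\Omega(b)}$.

Let $\chi(r)=1-(1-4r)_+^3$ and $\psi(u)=(2u-1)_+^3$. For $z\in\mathbb R_{\ge0}^m$, put

$$s=R+\sum_a z_a,\qquad\sigma_a=\frac{bz_a}{s},\qquad u_j(z)=\frac1b\sum_{a\in J_j}\chi(\sigma_a),\qquad\Psi(z)=\sum_{j=1}^M\psi(u_j(z)).$$

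Since $0\le\chi(r)\le\min\{1,12r\}$ for $r\ge0$, we have

$$\sum_{a\in[m]}\chi(\sigma_a)\le12b.\tag{3.3}$$

For $Y\subseteq A$, let $z_a(Y)$ count the elements $v\in Y$ with $\lambda_\ell(v)=a$. Define

$$h^*(Y)=h_\ell(Y)\big(1+\epsilon\Psi(z(Y))\big).$$

**Lemma 3.4.** *There is an absolute constant $\epsilon_0>0$ such that $h^*$ is admissible for every good code.*

The proof is in Appendix B.2. The *perturbed function* is $f^*=f_{\omega,h^*}$ if the code is good, and $f^*=g_\omega$ otherwise.

### 3.2 Two views of the perturbed function

To an observer who knows $\omega$ but not the code, $f^*$ looks like $g_\omega$.

**Lemma 3.5.** *For every $\omega$ and $S$, we have $\Pr[f^*(S)\ne g_\omega(S)\mid\omega]\le e^{-\Omega(b)}$.*

*Proof.* Let $I$ attain the minimum in (3.1) for $h_\ell$, and let $Y=S\cap A_I$. This set does not depend on the code. Since $h^*\ge h_\ell$, the two minima agree whenever $\Psi(z(Y))=0$.

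By (3.3), each $u_j(z(Y))$ has mean at most $12/q$. By Fact A.1, it exceeds $1/2$ with probability at most $e^{-b/3}$. Take a union bound over $j$ and add the probability of a bad code. $\square$

To an observer who knows a child $\omega_{J_j}$ but not $\omega$, the same function looks like the plain function of that child.

**Lemma 3.6.** *Fix a good code and an index $j$, and let $\omega'=\omega_{J_j}$. For every value of $\omega'$ and every $S$,*

$$\Pr[f^*(S)\ne g_{\omega'}(S)\mid\omega']\le2e^{-b}.$$

*Proof.* Write $\omega'=(W,B,\lambda')$ and $S'=(S\cap W)\setminus B$. Given $\omega'$, the last labels of the elements of $B$ are independent and uniform in $J_j$. Each element of $W\setminus B$ lies in $A$ independently, with probability at most $kp_\ell\le1/(6k)$. Hence a fixed set of at most $2k$ elements of $W\setminus B$ contains more than $b$ elements of $A$ with probability at most

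$$\binom{2k}{b}(6k)^{-b}\le e^{-b}.\tag{3.4}$$

First suppose that $|S'|\ge2k$. Apply (3.4) to $2k$ elements of $S'$. Except with probability $e^{-b}$, we get $|(S\cap W)\setminus A|\ge k$. Both functions have $d(S)\ge-|S\cap A|$, so the outer minimum in (3.2) equals $k$ for both.

Now suppose that $|S'|<2k$. For a tuple $I'$ of length $\ell-1$, let $Y_{I'}=S\cap B_{I'}$. These sets are determined by $\omega'$. Consider the following two events.

1. $|S'\cap A|\le b$.
2. For every $I'$ with $|Y_{I'}|>R$ and every $a\in J_j$, we have $z_a(Y_{I'})\ge|Y_{I'}|/(2b)$.

The first fails with probability at most $e^{-b}$, by (3.4). By Fact A.1, the second fails with probability at most $b\,2^{mL}e^{-R/(8b)}$. This is at most $e^{-b}$, since $R\ge b^4$ and $mL=O(b\ln b)$. Assume that both events hold.

Consider a tuple $I=(I',I_\ell)$ in (3.1) for $f^*$. If $I_\ell$ contains labels outside $J_j$, deleting them lowers $b|I|$ by at least $b$. By event 1, it raises the remaining terms by at most $b$. We may therefore restrict the minimum to $I_\ell\subseteq J_j$, in which case $S\cap A_I\subseteq Y_{I'}$.

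Fix $I'$ and write $Y=Y_{I'}$. If $|Y|\le R$, then all terms of (3.1) with this $I'$ are nonnegative, for both $f^*$ and $g_{\omega'}$. They do not affect $\min\{0,d(S)\}$.

If $|Y|>R$, then adding a label $a\in J_j$ to $I_\ell$ costs $b$. By admissibility and event 2, it lowers $h^*(S\cap A_I)-|S\cap A_I|$ by at least

$$\frac\delta2\,z_a(Y)\ge\frac{\delta R}{4b}\ge\frac{b^2}{4}\ge b.$$

Thus $I_\ell=J_j$ is optimal. Event 2 also gives $\sigma_a\ge1/4$ for all $a\in J_j$, so $u_j(z(Y))=1$. For $i\ne j$ we have $u_i(z(Y))\le|J_i\cap J_j|/b<1/2$. Hence $\Psi(z(Y))=1$ and $h^*(Y)=h_{\ell-1}(Y)$. The smallest term with this $I'$ is therefore

$$R+(L-\ell+1)b^2+b|I'|+h_{\ell-1}(Y)-|Y|,$$

which is exactly the term indexed by $I'$ for $g_{\omega'}$. So $\min\{0,d(S)\}$ is the same for the two functions. $\square$

### 3.3 Analysis

Put the reduction in the form (2.2). For the functions of Subsection 3.1, write $U_f$ for $nU_{f/n}$. Then (2.2) still holds, and the evaluator has additive error $1$. Let $\mathcal X_0$ be the convex hull of the points $x_S$. Concavity and Lemma 3.3 give $0\le U_f\le k$ on $\mathcal X_0$. Each element lies in $W$ with probability at most $1/k$, so each of our random functions $f$ satisfies

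$$\mathbf E[U_f(x_\emptyset)]\le\mathbf E[f(\rho(x_\emptyset))]\le1.\tag{3.5}$$

We need two claims. The first transfers the value of a surrogate between functions that look alike.

**Claim 3.7.** *Let $f,g$ be two of our random functions, and let $x\in\mathcal X_0$ be random. Suppose that a random variable $\xi$ determines $g$ and $x$, and that*

$$\pi:=\mathbf E\Big[\max_S\Pr[f(S)\ne g(S)\mid\xi]\Big]\le e^{-\Omega(b)}.$$

*Then $\mathbf E|U_f(x)-U_g(x)|\le5$.*

*Proof.* Run the evaluator on $(x,x_\emptyset)$ with oracle $g$. Its queries are determined by $\xi$ and its coins. Hence, with probability at least $1-Q\pi$, the run with oracle $f$ and the same coins is identical.

By Markov's inequality, except with probability $3Q\pi$ over $(f,g,x)$, the runs differ with probability less than $1/3$ over the coins. In that case some outcome of the coins makes the runs identical and both accurate, so

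$$|U_f(x)-U_g(x)|\le2+U_f(x_\emptyset)+U_g(x_\emptyset).$$

By (3.5), the expectation is at most $4+3Q\pi k\le5$. $\square$

The second claim is a sampled version of Jensen's inequality. The concave function may depend on the sample.

**Claim 3.8.** *Let $Z\in\mathcal X_0$ have finite support, and let $Z_1,\dots,Z_M$ be independent copies. Then*

$$\mathbf E\sup_U\Big[\frac1M\sum_jU(Z_j)-U(\mathbf EZ)\Big]\le1,$$

*where $U$ ranges over concave functions $\mathcal X_0\to[0,k]$.*

*Proof.* The point $\mathbf EZ$ lies in the relative interior of the convex hull of the support. So there is an affine function $\Lambda$ with $\Lambda\ge U\ge0$ on that hull and $\Lambda(\mathbf EZ)=U(\mathbf EZ)$. Let $\Delta$ be the largest difference between the empirical and true probabilities of a halfspace. Since $\min\{\Lambda,k\}=\int_0^k\mathbf 1[\Lambda\ge r]\,\mathrm dr$ on the hull,

$$\frac1M\sum_jU(Z_j)\le\frac1M\sum_j\min\{\Lambda(Z_j),k\}\le\mathbf E[\Lambda(Z)]+k\Delta=U(\mathbf EZ)+k\Delta.$$

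By Fact A.2, $k\,\mathbf E[\Delta]=O(k\sqrt{D/M})\le1$. $\square$

We now assign a point $x(\omega)\in\mathcal X_0$ to every configuration. At level $0$, let $x(\omega)=x_S$, where $S$ consists of the first $\min\{k,|A|\}$ elements of $A$. At higher levels, let $x(\omega)$ be the average of $x(\omega_J)$ over all $b$-sets $J\subseteq[m]$. Note that $x(\omega)$ depends only on $A$ and $\lambda$. For a random level-$\ell$ configuration, define

$$v_\ell=\mathbf E\big[U_{g_\omega}(x(\omega))\big].$$

Although $h_\ell$ decays geometrically in $\ell$, the next lemma shows that $v_\ell$ can hardly decrease.

**Lemma 3.9.** *For $1\le\ell\le L$, we have $v_\ell\ge v_{\ell-1}-11$.*

*Proof.* We have

$$\begin{aligned}
v_\ell&\ge\mathbf E[U_{f^*}(x(\omega))]-5&&\text{(Lemma 3.5 and Claim 3.7)}\\
&\ge\frac1M\sum_j\mathbf E[U_{f^*}(x(\omega_{J_j}))]-6&&\text{(Claim 3.8, conditionally on }\omega)\\
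&\ge v_{\ell-1}-11&&\text{(Lemma 3.6 and Claim 3.7).}
\end{aligned}$$

In the first line, $\xi=\omega$. In the last line, $\xi$ consists of the code and $\omega_{J_j}$, and bad codes contribute $e^{-\Omega(b)}$ to $\pi$. $\square$

*Proof of Theorem 3.1.* At level $0$, the size of $A$ has mean $2k$, so $|A|\ge k$ with probability at least $1-1/k$. Every $k$-subset $S\subseteq A$ has $h_0(S)\ge\tau^\delta k$, and hence $g_\omega(S)\ge\tau^\delta k$. By (2.2),

$$v_0\ge\alpha\tau^\delta k-1.$$

At level $L$, take $I=([m],\dots,[m])$ in (3.1). Every $S\in\mathcal C$ satisfies

$$g_\omega(S)\le(1-c)k+R+bmL+2(1+\epsilon)^{-L}\tau^\delta k+|(S\cap W)\setminus A|.$$

Given $A$ and $\lambda$, the distribution $\rho(x(\omega))$ is fixed, and each element outside $A$ lies in $W$ with probability at most $1/k$. So the last term has mean at most $1$ when $S\sim\rho(x(\omega))$. By (2.2),

$$v_L\le(1-c)k+R+bmL+2(1+\epsilon)^{-L}\tau^\delta k+1.$$

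Lemma 3.9 gives $v_L\ge v_0-11L$. Since $bmL+11L+2\le R=\tau k$, we conclude that

$$\alpha\le(1-c+2\tau)\,\tau^{-\delta}+2(1+\epsilon_0\delta)^{-L}.\tag{3.6}$$

For $c=1$, choose $\tau=1/b$ and $\delta=1/2$. Then $\alpha\le2b^{-1/2}+2(1+\epsilon_0/2)^{-L}=n^{-\Omega(1)}$.

For general $c$, choose $\tau=1/\ln n$ and $\delta=C\ln\ln n/\ln n$. For a large absolute constant $C$, the last term of (3.6) is $O(1/\ln n)$. Moreover, $\tau^{-\delta}=1+O((\ln\ln n)^2/\ln n)$, which gives the stated bound. $\square$

## 4 A concave surrogate with ratio $\Omega(n^{-1/4})$

Without a curvature bound, nonlinear surrogates do improve polynomially on the elementary reductions.

**Theorem 4.1.** *For all $1\le k\le n$, there is a convex reduction for $\mathcal F_1$ with dimension $n$, polynomial query complexity, and ratio $\Omega(n^{-1/4})$. If $k=n^\kappa$ with $1/4\le\kappa\le3/4$, the ratio is $\Omega(n^{\kappa-\sqrt\kappa})$.*

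The elementary reductions handle $\kappa\notin[1/4,3/4]$, so we assume that $\kappa$ lies in this interval.

### 4.1 The surrogate

Let $G(w)=F(1-e^{-w})$ for $w\in\mathbb R_{\ge0}^V$, with operations applied coordinatewise. This is the Poisson rounding of [7]. Its first partial derivatives are nonnegative, and all its second partial derivatives are nonpositive. In particular, it is concave along rays from the origin.

Set $\eta=1-\sqrt\kappa\in[1/8,1/2]$ and $\beta=1/(2-\eta)$. On $\mathcal X=\{x\in[k/(2n),1]^V:\sum_ix_i\le k\}$, define

$$P_f(x)=\Phi(x^\beta),\qquad\text{where}\qquad\Phi(w)=\int_0^1G(zw)\,z^{-1-\eta}\,\mathrm dz.$$

Averaging along rays follows the non-oblivious potentials of [9, 23]. The change of variables $x\mapsto x^\beta$ supplies concavity.

**Lemma 4.2.** *The function $P_f$ is concave on $\mathcal X$.*

*Proof.* Use subscripts for partial derivatives. We have $\Phi_i\ge0$ and $\Phi_{ij}\le0$. Integration by parts gives

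$$\sum_j|\Phi_{ij}|\,w_j=-\int_0^1z^{1-\eta}\frac{\mathrm d}{\mathrm dz}G_i(zw)\,\mathrm dz=(1-\eta)\Phi_i-G_i(w)\le(1-\eta)\Phi_i.$$

Since $2|y_iy_j|\le y_i^2w_j/w_i+y_j^2w_i/w_j$, it follows that $y^\top\nabla^2\Phi\,y\le(1-\eta)\sum_i\Phi_iy_i^2/w_i$ for all $y$. With $w=x^\beta$, the chain rule yields

$$y^\top\nabla^2P_f(x)\,y\le\big[(1-\eta)\beta^2-\beta(1-\beta)\big]\sum_i\Phi_iw_i(y_i/x_i)^2=0.\qquad\square$$

### 4.2 Proof of Theorem 4.1

Let $x_S=\frac12\mathbf 1_S+\frac k{2n}\mathbf 1$, and let $\rho$ be swap rounding. For $z\le1$, monotonicity and concavity along rays give

$$G(zx_S^\beta)\ge\tfrac z2G(\mathbf 1_S)\ge\tfrac z2(1-1/e)f(S).$$

Hence $P_f(x_S)\ge f(S)/4$.

For the other side of (2.2), fix $x\in\mathcal X$. Counting only singleton outcomes shows that $G(x)\ge G(x/k)\ge\frac1{ek}\sum_ix_if(i)$. Also $G(rx)\le r\sum_ix_if(i)$. Therefore, for all $r>0$,

$$G(rx)\le G(x)\min\{ekr,\max\{1,r\}\}.$$

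Let $\mu=(2n/k)^{1-\beta}$, so that $x^\beta\le\mu x$. Substituting $r=\mu z$ and splitting the integral at $1/k$ and $1$, we get

$$P_f(x)\le\mu^\eta\int_0^\mu G(rx)\,r^{-1-\eta}\,\mathrm dr=O\big((k\mu)^\eta+\mu\big)\,G(x).$$

Since $\kappa=(1-\eta)^2$, both $\mu$ and $(k\mu)^\eta$ are $O(n^{\eta(1-\eta)})$. Moreover, $G(x)\le F(x)\le f(\rho(x))$. A fixed multiple of $P_f$ therefore satisfies (2.2) with $\alpha=\Omega(n^{-\eta(1-\eta)})$, and $\eta(1-\eta)=\sqrt\kappa-\kappa\le1/4$.

Finally, $G(zx^\beta)\le zn$, so the range $z\le(16n^2)^{-2}$ contributes at most $1/(8n)$ to $P_f(x)$. The rest of the integral is the mean of a polynomially bounded random variable that can be sampled with one query. Polynomially many queries thus give the required accuracy. $\square$

## Broader Impact

The results are mathematical limits on one method of algorithm design, and we expect no direct societal effect.

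## A Standard facts

**Fact A.1** (Chernoff–Hoeffding bounds [14]). *The average of $b$ numbers sampled without replacement from a list in $[0,1]$ exceeds its mean by $r$ with probability at most $e^{-2br^2}$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.*

**Fact A.2** (VC bound [21, Section 8.3]). *For $M$ independent samples from a distribution on $\mathbb R^D$, the largest difference between the empirical and true probabilities of a halfspace has expectation $O(\sqrt{D/M})$.*

**Fact A.3** ([16]). *If a submodular function is nondecreasing or nonincreasing, then its minimum with a constant is submodular.*

## B Additional proofs from Section 3

### B.1 Proof of Lemma 3.3

The function $\phi(Y)=h(Y)-|Y|$ is submodular and nonincreasing. Let $I,I'$ attain the minima defining $d(S),d(S')$. Put $Y=S\cap A_I$ and $Y'=S'\cap A_{I'}$. Taking unions and intersections of tuples coordinatewise, we have

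$$Y\cap Y'=(S\cap S')\cap A_{I\cap I'},\qquad Y\cup Y'\subseteq(S\cup S')\cap A_{I\cup I'}.$$

It follows that

$$\phi(Y)+\phi(Y')\ge\phi\big((S\cap S')\cap A_{I\cap I'}\big)+\phi\big((S\cup S')\cap A_{I\cup I'}\big).$$

Since $|I|+|I'|=|I\cap I'|+|I\cup I'|$, the function $d$ is submodular.

The marginal gains of $d$ lie in $[-1,0]$ for elements of $A$ and vanish for other elements. Also $d(\emptyset)\ge0$. By Fact A.3, the function $|S\cap W|+\min\{0,d(S)\}$ is monotone and submodular, and it vanishes at $\emptyset$. The same holds for its minimum with $k$, and hence for $f=f_{\omega,h}$.

Clearly $f(S)\le|S\cap W|\le n$. For $i\in W$ we have $f(i)\le1$ and $f(i\mid V\setminus i)\ge1-c$. All marginal gains of other elements are zero. So the curvature is at most $c$. $\square$

### B.2 Proof of Lemma 3.4

Fix $z\in\mathbb R_{\ge0}^m$ and call $j$ *active* if $u_j(z)>1/2$. At most $25$ indices are active. Indeed, if $26$ were active, then inclusion–exclusion over their sets $J_j$, with weights $\chi(\sigma_a)\in[0,1]$, would give

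$$\frac1b\sum_a\chi(\sigma_a)\ge13-\binom{26}{2}\frac2q>12,$$

contradicting (3.3). Inactive indices contribute nothing to $\Psi$ or to its first two derivatives.

Let $\nu(r)=r\chi'(r)$, and write $\partial_a$ for the derivative in $z_a$. From $s\,\partial_a\sigma_i=b\mathbf 1[a=i]-\sigma_i$, we obtain

$$s\,\partial_au_j=\mathbf 1[a\in J_j]\chi'(\sigma_a)-\frac1b\sum_{i\in J_j}\nu(\sigma_i),$$

$$\begin{aligned}
s^2\partial_{a'}\partial_au_j={}&b\,\mathbf 1[a=a'\in J_j]\chi''(\sigma_a)-\mathbf 1[a\in J_j]\sigma_a\chi''(\sigma_a)-s\,\partial_au_j\\
&-\mathbf 1[a'\in J_j]\nu'(\sigma_{a'})+\frac1b\sum_{i\in J_j}\sigma_i\nu'(\sigma_i).
\end{aligned}$$

The functions $\chi'$ and $\chi''$ are bounded and vanish beyond $1/4$. So every term above is bounded by an absolute constant, except for the first term of the second derivative. That term is nonpositive because $\chi$ is concave. Since $\psi'\ge0$, and $\psi,\psi',\psi''$ are bounded on $[0,1]$, there is an absolute constant $K$ such that

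$$0\le\Psi\le K,\qquad|s\,\partial_a\Psi|\le K,\qquad s^2\partial_{a'}\partial_a\Psi\le K.$$

Set $\epsilon_0=1/(6K)$, so that $K\epsilon=\delta/6$. Let $H(z)=R^\delta s^{1-\delta}(1+\epsilon\Psi(z))$. Using $\delta\le1/2$ and $s\ge R$, we get

$$\partial_aH=(R/s)^\delta\big[(1-\delta)(1+\epsilon\Psi)+\epsilon s\,\partial_a\Psi\big]\in[0,1-\delta/2],$$

$$\partial_{a'}\partial_aH\le R^\delta s^{-1-\delta}\big[-\delta(1-\delta)+3K\epsilon\big]\le0.$$

The second bound holds for all $a,a'$, including $a=a'$. Thus $Y\mapsto H(z(Y))$ is submodular, with marginal gains in $[0,1-\delta/2]$. The same is true of $h^*(Y)=(1+\epsilon)^{-\ell}H(z(Y))$. $\square$
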